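\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbf F}
\newcommand{\Lag}{\mathcal L}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sign}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Average Complexity of Computing Real Critical Points:\\ the Square Root of the Algebraic Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of complex critical points of a generic polynomial in $n$ variables, under $p<n$ generic polynomial constraints, is the algebraic degree $\delta$. Gr\"obner bases, geometric resolutions and complex homotopies represent all these points, so they cost at least $\delta$. We show that, on average, the real critical points can be found at about the square root of this cost. For independent Kostlan polynomials with $N$ coefficients and mixed degrees at most $D\le 2^{\sqrt n}$, we give a randomized numerical algorithm which approximates all real critical points, with probability exponentially close to $1$, in an expected number
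$N\sqrt\delta\;2^{O(\sqrt n\log^2(nD))}$
of operations on real numbers. For each fixed maximal degree $D\ge3$ this is $\delta^{1/2+o(1)}$. The exponent is optimal: we prove that the expected number of real critical points is $\sqrt\delta$, up to a factor polynomial in $nD$. The algorithm rests on a real Lefschetz theorem, which also shows that the real projective polar varieties of such systems are connected with high probability once their dimension exceeds $C\sqrt n\log(nD)$.
\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivations}

Consider an objective $q=f_0$ and constraints $\F=(f_1,\dots,f_p)$ in $\R[X_1,\dots,X_n]$, with $0\le p<n$. Their degrees are $d_0\ge1$ and $d_1,\dots,d_p\ge2$, and we assume $D=\max_i d_i\ge2$. A \emph{critical point} is a zero of $\F$ at which the Jacobian matrix of $(q,\F)$ has rank at most $p$. By a theorem of Nie and Ranestad \cite{NR}, a generic system has
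$$\delta=d_1\cdots d_p\;h_{n-p}(d_0-1,\dots,d_p-1)\le(2D)^n$$
complex critical points, where $h_m$ is the complete symmetric polynomial of degree $m$.

Spaenlehauer \cite{Sp} proved that a Gr\"obner basis describing these points can be computed in $\delta^{O(\log A/\log G)}$ operations, where $A$ and $G$ are an arithmetic and a geometric mean of the degrees. He explains why $\delta$ is the natural unit of cost. Applications ask only for the real critical points, and these are usually few. However, each of them generally has degree $\delta$ over the field of coefficients, so an algebraic description of one contains all its conjugates.

This leaves open whether $\delta$ measures the difficulty of finding the real critical points, or only the size of their algebraic description. Can they all be located at a cost close to their own number? We answer this question for random input in high dimension.

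\subsection{Main results}

A \emph{Kostlan polynomial} of degree $d$ has independent centered Gaussian coefficients, that of $X^\alpha$ having variance $d!/(\alpha_1!\cdots\alpha_n!\,(d-|\alpha|)!)$. Throughout the paper, $q,f_1,\dots,f_p$ are independent Kostlan polynomials, and $N=\sum_i\binom{n+d_i}{n}$ is the size of the input.

\begin{theorem}\label{thm:main}
Assume $D\le2^{\sqrt n}$ and let $0<\varepsilon\le1/4$. There is a randomized algorithm which performs an expected number
$$N\,\sqrt\delta\;\,2^{O(\sqrt n\,\log^2(nD))}\,\log\log(1/\varepsilon)$$
of operations on real numbers and has the following property. With probability at least $1-(2D)^{-2n}$, its output is a list in bijection with the real critical points, each entry being within distance $\varepsilon$ of the corresponding point.
\end{theorem}

Probability and expectation are taken over the input and the choices of the algorithm. The next result shows that $\sqrt\delta$ is the size of the output. It needs no restriction on $D$.

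\begin{theorem}\label{thm:count}
The expected number of real critical points lies between $(nD)^{-C}\sqrt\delta$ and $(nD)^{C}\sqrt\delta$, for an absolute constant $C$.
\end{theorem}

\begin{corollary}\label{cor:half}
Fix $\varepsilon$ and let $n\to\infty$. If $D\ge3$ is fixed, or if $D=2$ and $p\ge n^{2/3}$, the cost in Theorem \ref{thm:main} is $\delta^{1/2+o(1)}$. No algorithm with the same guarantee has an exponent below $1/2$.
\end{corollary}

Indeed $\delta\ge2^n$ in the first case and $\delta\ge2^p$ in the second, while $N$ is polynomial in $n$. Failures lower the expected size of the output by at most $\delta(2D)^{-2n}\le1$. For example, a cubic objective on the intersection of $p$ quadrics has $\delta=2^n\sum_{i\le n-p}\binom{p+i-1}{i}2^{-i}$ when $p\ge1$. For $p=\lfloor n/2\rfloor$ there are $2^{3n/2+o(n)}$ complex critical points, and the real ones are found in $2^{3n/4+o(n)}$ operations.

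The geometric reason behind the algorithm is that real polar varieties of moderate dimension obey a Lefschetz theorem, as complex varieties do. Homogenize the $f_i$ in variables $x_0,\dots,x_n$, and put $I=\{i: d_i\ge2\}$ and $r=|I|$. Let
$$W_l=\Big\{(x,\mu)\in S^n\times S^{r-1}:\ \F(x)=0,\quad \sum_{i\in I}\mu_i\frac{\partial f_i}{\partial x_s}(x)=0\ \text{ for } l<s\le n\Big\}.$$
Its image in $\mathbb P^n(\R)$ is the real \emph{polar variety} $P_l$. The affine part of $P_l$ is the critical locus on $\{\F=0\}$ of the map $(q,X_1,\dots,X_l)$, where $q$ is omitted if it is linear.

\begin{theorem}\label{thm:lef}
There is an absolute constant $C$ such that the following holds if $D\le2^{\sqrt n}$ and $C\sqrt n\log(nD)\le l<n-p$. With probability at least $1-(2D)^{-2n}$, the set $W_l$ is a manifold and the pair $(S^n\times S^{r-1},W_l)$ is $\lfloor l/C\rfloor$-connected. In particular $P_l$ is nonempty and connected.
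\end{theorem}

These are average-case results for one distribution. Unlike a Gr\"obner basis, the output is numerical and carries no certificate that the list is complete. Problems with a fixed constraint, such as a bounding sphere, are not covered, and we do not study bit complexity.

\subsection{Roadmap of the proof}

The geometric resolution algorithm \cite{GLS} solves a system by passing through a sequence of curves. It reconstructs each curve from a hyperplane section, which lies on the previous curve. Over $\R$ this fails, because a real curve has ovals which miss the hyperplane.

We replace the curves by complete intersections and polar varieties of dimension about $k=O(\sqrt n\log(nD))$. A component which misses a hyperplane contains a point at minimal distance from it. At such a point, a combination of second derivatives is semidefinite on the tangent space. For a given point and a given combination this has probability $\exp(-\Omega(k^2/\log(nD)))$, which survives a union bound over all of them (Proposition \ref{prop:key}). The main difficulty is that the Hessians of the constraints occur both in this quadratic form and in the equations of the tangent space. We isolate the correlated part of the form and write its signature as the difference of the signatures of two Gaussian matrices.

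Each variety can then be covered by small cubes, through a graph search which starts from the previous variety. A volume estimate bounds the expected number of cubes by $(nD)^{O(k)}\sqrt\delta$ (Proposition \ref{prop:cubes}). Every loss must be exponential in $k$ only: for bounded degrees, a factor $2^{O(n)}$ would change the exponent of $\delta$.

\subsection{Related works}

The bounds of \cite{Sp} extend those of \cite{FSS} to mixed degrees. Polar varieties were brought into real solving in \cite{BGHM} and related papers. Geometric resolution and symbolic homotopy give costs that are essentially quadratic in the relevant degree bounds \cite{SSp,SSc}, and the homotopy of \cite{LMR} follows one path for each complex critical point. All these methods treat the complex solutions.

Among the methods which work over $\R$, the grid searches of \cite{CKMW} and \cite[Theorem 3]{MS} have bounds containing a factor $n^{\Omega(n)}$, which exceeds $\delta$ for bounded degrees. The real continuation methods of \cite{BS,EW} are designed for sparse systems. Montanari and Subag \cite{MS} find one real zero of a Kostlan system in polynomial time when the unknowns outnumber the equations by $C\sqrt{n\log n}$. Their analysis, the closest to ours, uses directions of negative curvature which exist uniformly on the sphere. We use this phenomenon to reach every component, and we establish it for the dependent equations of polar varieties.

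Theorem \ref{thm:count} is the counterpart for constrained optimization of the square root law of Shub and Smale \cite{ShSm}. Its upper bound for $p=0$ is due to Dedieu and Malajovich \cite{DM}; see \cite{ABC} for a form on the sphere. The deduction of a Lefschetz theorem from a bound on Morse indices is classical \cite[\S7]{Mi}. Indices of combinations of the equations are also known to govern the topology of real intersections of quadrics \cite{AL}. For the topology of random complete intersections in fixed dimension and growing degree, see \cite{An}. The idea of tracing a manifold cell by cell appears in \cite{AS}.

\subsection{Organization of the paper}

Section \ref{sec:prelim} collects probabilistic tools. Section \ref{sec:main} proves Theorems \ref{thm:main} and \ref{thm:lef}, using one proposition whose proof is postponed to Section \ref{sec:key}. Section \ref{sec:count} proves Theorem \ref{thm:count}.

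\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Notations}

Logarithms are in base $2$. The letters $c,C$ and the symbol $O$ refer to positive absolute constants. The number $\Lambda\ge2$ is an upper bound for all degrees and dimensions under consideration, and $A\approx B$ means that $A/B$ and $B/A$ are at most $\Lambda^{O(1)}$. The orthogonal projection onto a subspace $U$ is $P_U$. We put
$$a_i=d_i-1,\qquad g_i=f_i/\sqrt{d_i},\qquad a(\mu)=\sum_i a_i\mu_i^2 .$$
A \emph{system} is a polynomial map $\Phi:M\to\R^e$, where $M$ is a unit sphere or a product of two unit spheres. Derivatives $\nabla^s\Phi$ are taken in the ambient space, and $\nabla_M\Phi(z)$ is the restriction of $\nabla\Phi(z)$ to $T_zM$. By Stirling's formula,
\begin{equation}\label{eq:vol}
\vol S^m\approx(2\pi)^{m/2}/\sqrt{m!}.
\end{equation}

\subsection{Random input}

A homogenized Kostlan polynomial has covariance $\langle x,x'\rangle^{d}$, so its law is orthogonally invariant. Fix a unit vector $x$ and expand $(1+\langle\xi,\xi'\rangle)^{d_i}$ for $\xi,\xi'\in x^\perp$. This gives
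\begin{equation}\label{eq:jets}
\begin{gathered}
f_i(x)=c_i,\qquad \nabla g_i(x)=b_i+\sqrt{d_i}\,c_i\,x,\\
\nabla^2g_i(x)|_{x^\perp}=\sqrt{a_i}\,G_i,\qquad \nabla^3g_i(x)|_{x^\perp}=\sqrt{a_i(a_i-1)}\,\Theta_i .
\end{gathered}
\end{equation}
Here all the $c_i,b_i,G_i,\Theta_i$ are independent and centered Gaussian. The scalars $c_i$ and the vectors $b_i\in x^\perp$ are standard. The quadratic form $G_i(\xi,\xi)$ has covariance $2\langle\xi,\xi'\rangle^2$, which is our normalization of the Gaussian orthogonal ensemble (GOE). The cubic form $\Theta_i(\xi,\xi,\xi)$ has covariance $6\langle\xi,\xi'\rangle^3$.

Let $\Phi$ be a system which depends linearly on Gaussian coefficients, and consider the open set where $\Phi(z)$ has a density $p_z$. On this set, $0$ is almost surely a regular value, by Sard's theorem. If $e=\dim M$, the Kac--Rice formula \cite[Chapter 6]{AW} holds there for nonnegative weights $\chi$ depending on $z$ and on the coefficients:
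\begin{equation}\label{eq:KR}
\E\sum_{\Phi(z)=0}\chi(z)=\int p_z(0)\;\E\big[\chi(z)\,|\det\nabla_M\Phi(z)|\ \big|\ \Phi(z)=0\big]\,dz .
\end{equation}

\subsection{Complexity model}

We count arithmetic operations, comparisons, square roots and memory accesses on real numbers, as well as draws of Gaussian or uniform variables. Singular value decompositions are not exact operations. Jacobi rotations give an exact decomposition of a matrix within $\rho$ of a given matrix $A$, in time polynomial in the dimension and in $\log(2+\|A\|/\rho)$.

\subsection{Gaussian matrices and moments}

For an integer $t$, call a quadratic form in dimension $m$ \emph{balanced} if it has at least $(m-t)/2$ eigenvalues above $1/\Lambda$ and at least $(m-t)/2$ below $-1/\Lambda$. Its signature then lies in $[-t,t]$, and at most $t$ of its eigenvalues lie in $[-1/\Lambda,1/\Lambda]$.

\begin{lemma}\label{lem:rmt}
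Let $1\le m\le\Lambda$ and $t\ge C\log\Lambda$, and let $G$ be a GOE matrix of size $m$.
\begin{enumerate}
\item[(a)] $G$ is balanced, except with probability $C\exp(-ct^2/\log\Lambda)$.
\item[(b)] A standard Gaussian $m\times m'$ matrix with $m'\ge m$ has at most $t$ singular values below $1/\Lambda$, except with probability $C\exp(-ct^2)$.
\item[(c)] $\E|\det G|\approx\sqrt{m!}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The spectrum of $G$ has the law of the spectrum of a symmetric tridiagonal matrix with independent entries, with diagonal $u_1,\dots,u_m$ of law $N(0,2)$ and off-diagonal $\chi_1,\dots,\chi_{m-1}$, where $\chi_j$ is a chi variable with $j$ degrees of freedom \cite{DE}.

(a) We use a Pr\"ufer phase, in the spirit of \cite{VV}. Subtract $E=\pm1/\Lambda$ from the diagonal, and let $\sqrt j\,s_j$ be the $j$-th pivot of Gaussian elimination. The signature is $\sum_j\sgn s_j$. For $j\ge2$ we have $s_j=\alpha_j+\beta_j^2w_j$, where
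$$w_j=-1/s_{j-1},\qquad\alpha_j=(u_j-E)/\sqrt j,\qquad\beta_j=\chi_{j-1}/(j(j-1))^{1/4}.$$
Put $\Delta_j=\arctan(\alpha_j+\beta_j^2w_j)-\arctan w_j$. Then
$$\tfrac\pi2\sgn s_{j-1}=\arctan s_{j-1}-\arctan s_j+\Delta_j,$$
so the signature equals $\frac2\pi\sum_j\Delta_j+O(1)$.

The function $\arctan(\alpha+\beta^2w)$ is bounded. Its first two derivatives in $(\alpha,\beta)$ are bounded on $|\alpha|\le1$, $|\beta-1|\le1/2$, uniformly in $w$. With $\tau_j=|\alpha_j|+|\beta_j-1|$, it follows that $\Delta_j=O(\tau_j)$, and that $\Delta_j$ differs by $O(\tau_j^2)$ from its linear part in $(\alpha_j,\beta_j-1)$. This pair is independent of the past, has mean $O(1/j)$, and has subgaussian norm $O(j^{-1/2})$. Given the past, $\Delta_j$ therefore has mean $O(1/j)$ and subgaussian norm $O(j^{-1/2})$. By Azuma's inequality for subgaussian increments, the signature lies in $[-t,t]$ except with probability $2\exp(-ct^2/\log\Lambda)$. The two values of $E$ give (a).

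(b) Szarek \cite{Sz} proved that the $(s+1)$-th smallest singular value of a standard Gaussian $m\times m$ matrix is at least $cs/\sqrt m$, except with probability $C\exp(-cs^2)$, for $s\le m/2$. If $t<m$, apply this to a square submatrix with $s=\lfloor t/2\rfloor$. If $t\ge m$ there is nothing to prove.

(c) The leading minors satisfy $M_j=u_jM_{j-1}-\chi_{j-1}^2M_{j-2}$. Hence $\E|M_j|\ge(j-1)\E|M_{j-2}|$ and $\E M_j^2=2\E M_{j-1}^2+(j^2-1)\E M_{j-2}^2$. Induction gives $\E|M_m|\ge\sqrt{(m-1)!}$ and $\E M_m^2\le(m+2)!$.
\end{proof}

The next lemma is the place where the mixed degrees produce $\sqrt\delta$.

\begin{lemma}\label{lem:mom}
Let $a_1,\dots,a_s\le\Lambda$ be nonnegative integers, not all zero, and let $m,s\le\Lambda$. For $\mu$ uniform on $S^{s-1}$,
$$\E\,a(\mu)^{m/2}\approx\sqrt{h_m(a_1,\dots,a_s)\Big/\tbinom{m+s-1}{m}}.$$
\end{lemma}

\begin{proof}
Since $a(\mu)\le\Lambda$ and $h_m\le h_{m+1}\le\Lambda^2h_m$, it suffices to treat even $m=2\ell$. Write $\prod_i(1-a_iz)^{-1/2}=\sum_jA_jz^j$. For a standard Gaussian vector $g$, this series is $\E\exp(z\,a(g)/2)$. So $\E\,a(\mu)^\ell$ is $A_\ell$ divided by its value at $a=(1,\dots,1)$. As $h_m(1,\dots,1)=\binom{m+s-1}m$, we only have to show that $h_{2\ell}\approx A_\ell^2$.

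We have $h_{2\ell}=\sum_jA_jA_{2\ell-j}\ge A_\ell^2$. For the converse, order the weights decreasingly, append zeros, and write $\prod_{i\text{ odd}}(1-a_iz)^{-1}=\sum_jB_jz^j$. Raising each $a_{2i}$ to $a_{2i-1}$ shows that $A_j\le B_j$. Lowering it to $a_{2i+1}$ shows that $A_j\ge B_j/(2j+1)$, because the $i$-th coefficient of $(1-z)^{-1/2}$ is at least $1/(2i+1)$. The sequence $(B_j)$ is log-concave, being a convolution of geometric sequences. Thus $h_{2\ell}\le(2\ell+1)B_\ell^2\le(2\ell+1)^3A_\ell^2$.
\end{proof}

\section{Real polar varieties and their exploration}\label{sec:main}

In this section and in Section \ref{sec:key} we assume $D\le2^{\sqrt n}$. Let $C_0$ be a large constant. We fix an integer $t$ such that
\begin{equation}\label{eq:t}
t\ge C_0\sqrt n\log(nD),\qquad\text{and}\qquad r\le t\ \text{ or }\ r\ge300\,t .
\end{equation}
If $t_1$ satisfies the first condition, then $t_1$ or $300t_1$ satisfies both. We set
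$$k=100\,t,\qquad\Lambda=(n+k)D .$$
An event is \emph{negligible} if its probability is at most $\Lambda^{O(n+k)}\exp(-ct^2/\log\Lambda)$, with constants that do not depend on $C_0$. Writing $t=u\sqrt n\log(nD)$, we have $n+k=O(un)$ and $(n+k)\log^2\Lambda=O(t^2\log^2u/u)$. So, for $C_0$ large, the negligible events below have total probability at most $(2D)^{-2n}/10$.

\subsection{A sequence of systems}

Put $l_0=p+1-r$, which is $1$ if $q$ is linear and $0$ otherwise. If $q$ is linear, we rotate the affine variables so that it depends on $X_1$ only; the law of $\F$ is unchanged. We rename the homogeneous variables $x_0,\dots,x_{l_0},y_1,\dots,y_{n_0}$, where $n_0=n-l_0\ge r$. We then add \emph{auxiliary variables} $x_{l_0+1},\dots,x_k$ and draw the missing coefficients, so that the $f_i$ with $i\in I$ become independent Kostlan forms in all the variables.

Let $S_{l,j}$ be the unit sphere in the coordinates $x'=(x_0,\dots,x_l)$ and $y=(y_1,\dots,y_j)$, the other coordinates being zero. We write its points as $x=(x',y)$. With $\Lag(x,\mu)=\sum_{i\in I}\mu_ig_i(x)$, define the \emph{polar system}
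$$\Phi_{l,j}=(g_1,\dots,g_p,\ \partial_{y_1}\Lag,\dots,\partial_{y_j}\Lag)\qquad\text{on }S_{l,j}\times S^{r-1}.$$
The algorithm passes through the following systems, in this order:
\begin{itemize}
\item $\sA_i=(g_1,\dots,g_i)$ on $S_{k,\,i+r-p}$, for $0\le i\le p$;
\item $\sB_j=\Phi_{k,j}$, for $r\le j\le n_0$;
\item $\sC=\Phi_{l_0,n_0}$.
\end{itemize}
They all satisfy $0\le\dim M-e\le k+1$, and $\sC$ is square. Points of $M$ are written $z=(x,\mu)$ and tangent vectors $w=(\xi,\lambda)$. For $\sA_i$, the components $\mu$ and $\lambda$ are absent.

\begin{lemma}\label{lem:reg}
Put $\mu_0=0$ if $0\notin I$. Where $(x',\mu_0)\ne0$, the vector $\Phi_{l,j}(z)$ has a density, with maximum
\begin{equation}\label{eq:dens}
p_z(0)\le(2\pi)^{-e/2}\sqrt{d_1\cdots d_p}\,\big/\max(|x'|,|\mu_0|).
\end{equation}
Almost surely, $0$ is a regular value of every initial segment of each system above. Almost surely, the real critical points correspond bijectively to the zeros of $\sC$ with $x_0>0$ and $\mu_p>0$.
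\end{lemma}

\begin{proof}
Given $c_1,\dots,c_p$, formula \eqref{eq:jets} shows that $\nabla_y\Lag$ has covariance $\mathrm{Id}+(d_0\mu_0^2-1)yy^T$. Its determinant is $|x'|^2+d_0\mu_0^2|y|^2\ge\max(|x'|^2,\mu_0^2)$, which gives \eqref{eq:dens}. A zero with $x'=0$ and $\mu_0=0$ would be a singular zero of the Kostlan system $\F|_{x'=0}$, and almost surely there is none. An initial segment either consists of constraints only or is again a polar system, so Sard's theorem gives regularity.

By \eqref{eq:KR}, almost surely no zero of $\sC$ has $x_0\mu_p=0$. For $x_0\ne0$, the point $x$ is critical exactly when $\sC(x,\mu)=0$ for some $\mu$. This $\mu$ is unique up to sign, since the zeros are isolated.
\end{proof}

Let $\mathcal E$ be the event that $|f_i|\le2\Lambda$ on $S_{k,n_0}$ for all $i\in I$. Kellogg's inequality \cite{Ke} states that $|\nabla f|\le d\max|f|$ on the unit ball, for a form $f$ of degree $d$. Hence $\max|f_i|$ is at most twice the maximum on a $1/(2D)$-net, and the complement of $\mathcal E$ is negligible. On $\mathcal E$, the same inequality bounds the derivatives of order at most $4$ of the $g_i$ and of all our systems, on the convex hull of $M$, by a number $K_0=\Lambda^{O(1)}$.

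We need a description of the Jacobian matrix of $\Phi=\Phi_{l,j}$ at a fixed point $z$, for $j\ge r$. Let $\Psi=((g_i)_{i\in I},\nabla_y\Lag)$, which is $\Phi$ with at most one more component. Choose, as a function of $x$ alone, a subspace $Y_0\subset x^\perp$ of dimension $j-1$ inside the space of the $y$ coordinates. Set
$$H=\sum_{i\in I}\mu_i\sqrt{a_i}\,G_i,\qquad \Gamma:x^\perp\to\mu^\perp,\quad \xi\mapsto P_{\mu^\perp}\big(\langle b_i,\xi\rangle\big)_{i\in I}.$$
Then $H$ is $\sqrt{a(\mu)}$ times a GOE matrix, with $1\le a(\mu)\le D$, and $\Gamma$ is a standard Gaussian matrix. The vector $\Phi(z)$ depends only on the $c_i$ and on $\sum_i\mu_ib_i$, so $H$, $\Gamma$ and $\Phi(z)$ are independent. In suitable orthonormal coordinates, all but two rows of $\nabla_M\Psi(z)$ are given by
\begin{equation}\label{eq:J}
(\xi,\lambda)\longmapsto\big(P_{Y_0}(H\xi+\Gamma^T\lambda),\ \Gamma\xi\big)\in Y_0\oplus\mu^\perp .
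\end{equation}
Restricting \eqref{eq:J} to $Y_0\oplus\mu^\perp$ removes $l+1$ columns and leaves a symmetric matrix, which we call $J$.

\subsection{The Lefschetz property}

\begin{proposition}\label{prop:key}
There is a number $K=\Lambda^{O(1)}$, with $K\ge\max(K_0,\Lambda^3)$, such that outside a negligible event $\mathcal E$ holds together with the following statements.
\begin{enumerate}
\item[(i)] For each of the systems $\sA_i,\sB_j,\sC$ and every $z\in M$, at most $4t$ of the $e$ singular values of $\nabla_M\Phi(z)$ are below $1/K$. The same bound holds for the square matrix $\mu\mapsto\nabla_y\Lag(x,\mu)$, for every $x\in S_{k,r}$.
\item[(ii)] Let $\Phi$ be $\sA_i$ or $\sB_j$, let $z\in M$, and let $\phi$ be any linear combination of the components of $\Phi$. Then $\ker\nabla_M\Phi(z)$ has a subspace of dimension $t$ on which $\nabla^2\phi(z)(w,w)\le0$ and on which $w\mapsto\xi$ is injective.
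\end{enumerate}
\end{proposition}

The proof is given in Section \ref{sec:key}. We call the input \emph{good} if it satisfies the conclusions of Lemma \ref{lem:reg} and Proposition \ref{prop:key}.

\begin{corollary}\label{cor:lef}
Let the input be good, and let $\Phi$ be $\sA_i$ or $\sB_j$.
\begin{enumerate}
\item[(a)] Each coordinate of $x$ vanishes somewhere on each connected component of $\{\Phi=0\}$.
\item[(b)] If $W$ is the zero set of an initial segment of $\Phi$, the pair $(M,W)$ is $(t-1)$-connected.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $W$ be the zero set of an initial segment. Let $g$ be either a coordinate of $x$ or the next component of $\Phi$. We claim that at a critical point $z$ of $g|_W$ with $g(z)>0$, the Hessian has at least $t$ negative eigenvalues. The same proof applies to $-g$.

Add to $g$ a combination of the equations of $W$, so that the sum $\phi$ satisfies $\nabla_M\phi(z)=0$. The Hessian of $g|_W$ is then the restriction to $T_zW$ of the Hessian of $\phi|_M$, namely
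\begin{equation}\label{eq:hess}
\nabla^2\phi(w,w)-\nabla\phi(x,0)\,|\xi|^2-\nabla\phi(0,\mu)\,|\lambda|^2 .
\end{equation}
Write $\phi=\phi_0+\sum_i\alpha_ig_i+\phi_1$, with $\phi_0$ linear in $x$ and $\phi_1$ a combination of the $\partial_{y_s}\Lag$. Euler's identity gives $\nabla\phi(0,\mu)=\phi_1(z)$ and
$$\nabla\phi(x,0)=\phi_0(z)+\sum_i\alpha_id_ig_i(z)+\nabla\phi\big(0,(a_i\mu_i)_i\big).$$
The last term equals $a(\mu)\phi_1(z)$, because $\nabla_M\phi(z)=0$. All the summands of $\phi$ other than $g$ vanish at $z$. Hence $\nabla\phi(0,\mu)\ge0$ and $\nabla\phi(x,0)\ge g(z)>0$. So \eqref{eq:hess} is negative definite on the subspace given by Proposition \ref{prop:key}(ii) for $\phi-\phi_0$. This proves the claim.

In particular $|g|$ has no positive local minimum on the compact manifold $W$, which gives (a). For (b), let $g$ be the next component, so that $0$ is a regular value of $g|_W$. A small perturbation away from $\{g=0\}$ makes $|g|$ a Morse function on $W\setminus\{g=0\}$, with all indices at least $t$. Up to homotopy, $W$ is thus obtained from $W\cap\{g=0\}$ by attaching cells of dimension at least $t$ \cite[\S3]{Mi}. Induction on the length of the segment gives (b).
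\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lef}]
Put $t_1=\lfloor l/30000\rfloor$ and choose $t\in\{t_1,300t_1\}$ satisfying \eqref{eq:t}. Then $k\le l$ and $r\le n-k\le n_0$. Take the original forms, without auxiliary variables, and set $y_s=x_{n+1-s}$. Their polar system with $n-k$ partial derivatives has the law of $\sB_{n-k}$. After rescaling the multipliers, $W_l$ is the zero set of its first $p+n-l$ components. Corollary \ref{cor:lef}(b) gives the connectivity of the pair. If $r\ge2$, it follows that $W_l$ is nonempty and connected. If $r=1$, it has two components, which have the same image $P_l$.
\end{proof}

\subsection{The number of cubes}

Put $\rho_0=K^{-20}$. A \emph{random grid of side $\rho$} is a uniformly random translate of the standard tiling of the ambient space by cubes of side $\rho$.

\begin{proposition}\label{prop:cubes}
Let $\Phi$ be $\sA_i$ or $\sB_j$ with $\rho=\rho_0$, or let $\Phi=\sC$ with $0<\rho\le\rho_0$. Let $\nu$ be the number of cubes of an independent random grid of side $\rho$ which meet $\{z\in M:|\Phi(z)|\le\rho K^{-3}\}$. Then
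$$\E[\nu\,\mathbf 1_{\mathcal E}]\le\Lambda^{O(k)}\sqrt\delta .$$
\end{proposition}

\begin{proof}
Let $\Sigma$ be a maximal $\rho/(2\Lambda)$-separated subset of this set. A ball of radius $\rho/(2\Lambda)$ meets on average at most $(1+1/\Lambda)^\Lambda<3$ cubes. So it suffices to bound $\E[|\Sigma|\mathbf 1_{\mathcal E}]$.

\emph{A volume bound.} Let $\sigma_1\ge\dots\ge\sigma_e$ be the singular values of $\nabla_M\Phi(z)$, and let $\sigma_s=0$ for $s>e$. Put
$$\Omega(z)=\prod_{s\le e}\max(\sigma_s,1/K),\qquad\eta=\rho K^{-2},$$
and let $v_m$ be the volume of a ball of radius $\eta$ in $\R^m$. For $z\in\Sigma$, consider the following ellipsoid in $T_zM$, written in a basis of singular vectors:
$$\sum_s\max(\sigma_s,1/K)^2\zeta_s^2\le\eta^2(1-2/K)^2 .$$
Its volume is at least $v_{\dim M}/(2\Omega(z))$, and its points satisfy $|\zeta|\le\rho/K$. Lift it to $M$ by inverting the orthogonal projection. This does not decrease volume, and it moves $z+\zeta$ by at most $|\zeta|^2$. The lifts attached to distinct points of $\Sigma$ are disjoint. On $\mathcal E$, Taylor's formula gives $|\Phi|\le\rho K^{-3}+\eta(1-2/K)+3\rho^2/K\le\eta$ on the lift. The singular values vary by $O(\rho)$ there, so $\Omega\ge\Omega(z)/2$. Therefore
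\begin{equation}\label{eq:pack}
|\Sigma|\le\frac4{v_{\dim M}}\int_M\mathbf 1_{|\Phi(z)|\le\eta}\;\Omega(z)\,dz .
\end{equation}

\emph{Independence.} For a polar system put $\widetilde\Omega=|\det(J+\sqrt{-1}/K)|$. Interlacing gives $\sigma_{s+k+3}\le\sigma_s(J)$, so $\Omega\le K^{O(k)}\widetilde\Omega$ on $\mathcal E$. For $\sA_i$ put $\widetilde\Omega=\det(bb^T+K^{-2})^{1/2}\ge\Omega$, where $b$ has rows $b_1,\dots,b_i$. In both cases $\widetilde\Omega(z)$ is independent of $\Phi(z)$. The event $|\Phi(z)|\le\eta$ has probability at most $v_e\,p_z(0)$. Moreover $v_e/v_{\dim M}\le(\Lambda/\eta)^{\dim M-e}\le\Lambda^{O(k)}$, since $\dim M=e$ whenever $\rho\ne\rho_0$. Thus \eqref{eq:pack} gives
\begin{equation}\label{eq:int}
\E[|\Sigma|\mathbf 1_{\mathcal E}]\le\Lambda^{O(k)}\int_Mp_z(0)\,\E\,\widetilde\Omega(z)\,dz .
\end{equation}

\emph{The integral.} The expected Gram determinant of $s'$ standard Gaussian vectors in $\R^s$ is $s!/(s-s')!$. For $\sA_i$, expansion in principal minors gives $\E\,\widetilde\Omega^2\le(1+K^{-2})^i(\dim M)!$. By \eqref{eq:vol}, the integral is at most $\Lambda^{O(k)}\sqrt{d_1\cdots d_i}$, which is enough.

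For a polar system, consider a principal minor of $J$ which keeps $s$ coordinates of $Y_0$ and $s'$ coordinates of $\mu^\perp$. It vanishes if $s'>s$. Otherwise it is, up to sign, the Gram determinant of an $s'\times s$ block of $\Gamma$ times the determinant of $H$ on the kernel of that block. By Lemma \ref{lem:rmt}(c), its expected absolute value is
$$\approx s!\;a(\mu)^{(s-s')/2}\big/\sqrt{(s-s')!}\,.$$
For $J$ itself, $s=j-1$ and $s-s'=m:=j-r$. Deleting $u$ coordinates multiplies this expression by at most $\Lambda^u$. Since $(1+\Lambda/K)^\Lambda\le2$, expansion in principal minors gives
$$\E\,\widetilde\Omega\le\Lambda^{O(1)}(j-1)!\;a(\mu)^{m/2}/\sqrt{m!}\,.$$

In \eqref{eq:dens}, bound $1/\max(|x'|,|\mu_0|)$ by $|x_0x_1|^{-1/2}$ if $l\ge1$ and by $|x_0\mu_0|^{-1/2}$ if $l=0$. The factor depending on $x$ has average at most $\Lambda^{O(1)}$. The factor $|\mu_0|^{-1/2}$ increases the average of $a(\mu)^{m/2}$ by at most $\Lambda^{O(1)}$. Indeed, for a standard Gaussian vector $g$, Chebyshev's association inequality in $|g_0|$ gives $\E[|g_0|^{-1/2}a(g)^{m/2}]\le C\,\E\,a(g)^{m/2}$, and one passes to polar coordinates. By \eqref{eq:vol} and Lemma \ref{lem:mom}, the right side of \eqref{eq:int} is at most
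$$\Lambda^{O(k)}\sqrt{d_1\cdots d_p\tbinom{j-1}{m}}\;\E\,a(\mu)^{m/2}\le\Lambda^{O(k)}\sqrt{d_1\cdots d_p\,h_m(a_0,\dots,a_p)} .$$
This is at most $\Lambda^{O(k)}\sqrt\delta$, because $m\le n-p$.
\end{proof}

\subsection{The algorithm}

Fix a scale $\rho\le\rho_0$ and put $R=\rho K^3$. Given a matrix $A$, we compute the singular value decomposition of a matrix $A'$ within $\rho$ of $A$. The \emph{soft space} of $A$ is spanned by the kernel of $A'$ and by its right singular vectors with singular value below $1/(2K)$. The algorithm aborts if a soft space has dimension above $2k$. By Proposition \ref{prop:key}(i), this never happens on a good input.

\medskip\noindent\textbf{Local step at $z\in M$.} Let $S$ be the soft space of $A=\nabla_M\Phi(z)$, and let $\zeta_1\in T_zM\cap S^\perp$ minimize $|\Phi(z)+A'\zeta_1|$. For each $\zeta_0$ in a $\rho K^{-5}$-net of the ball of radius $R$ in $S$, normalize $z+\zeta_0+\zeta_1$ to a point of $M$. Return those points at which $|\Phi|\le\rho K^{-3}$. A lattice in $S$ provides a net with $\Lambda^{O(k)}$ points.

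\medskip\noindent\textbf{Exploration of $\Phi$ from a list of seeds.} Draw a random grid of side $\rho$ and put the seeds in a queue. Apply the local step to each point of the queue. When it returns a point whose cube contains no recorded point, record this point and add it to the queue. Output the recorded points.

\begin{lemma}\label{lem:expl}
Suppose that the input is good and that a connected component of $\{\Phi=0\}$ has a point within $R$ of a seed. Then each of its points is within $\Lambda\rho$ of a recorded point.
\end{lemma}

\begin{proof}
Let $z^*$ be a zero within $R$ of a queued point $z$, and let $\zeta=P_{T_zM}(z^*-z)$. Then $|z^*-z-\zeta|\le R^2$ and $|\Phi(z)+A'\zeta|\le3KR^2$. Project the last vector onto $A'(S^\perp)$, which is orthogonal to $A'(S)$. This gives $|P_{S^\perp}\zeta-\zeta_1|\le6K^2R^2\le\rho K^{-6}$. So the local step examines a point within $\rho K^{-4}$ of $z^*$, and returns it. The cube of this point contains a recorded point, at distance at most $\Lambda\rho$ from $z^*$. Recorded points are queued and $2\Lambda\rho\le R$, so the conclusion propagates along the component.
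\end{proof}

The algorithm takes the least $t$ satisfying \eqref{eq:t}. It uses the thresholds $\vartheta=K^{-C_1\Lambda}$ and $\sigma=\vartheta K^{-\Lambda}$, where $C_1$ is a large constant. Steps 1 to 4 run at scale $\rho_0$.
\begin{enumerate}
\item Explore $\sA_0$ from a $\rho_0$-net of its sphere. For $i=1,\dots,p$, explore $\sA_i$ from the previous output.
\item For each point $x$ of the last output, take a $\rho_0$-net of the unit sphere of the soft space of $\mu\mapsto\nabla_y\Lag(x,\mu)$. Explore $\sB_r$ from the resulting pairs $(x,\mu)$.
\item For $j=r+1,\dots,n_0$, explore $\sB_j$ from the previous output.
\item Keep the points whose auxiliary coordinates have norm at most $\Lambda\rho_0$. Set these coordinates to zero, normalize, and explore $\sC$ from the resulting points.
\item Halve $\rho$ and explore $\sC$ from the previous output. Repeat until $\rho\le\sigma^4$.
\item Keep the points at which $x_0$, $\mu_p$ and $|\det\nabla_M\sC|$ are at least $\vartheta/2$. Among them, keep one in each cube of a random grid of side $\sigma^2$. Refine these by Newton's method and return their affine coordinates.
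\end{enumerate}

\subsection{Complexity analysis}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Covering.} Suppose that the input is good. We show by induction that after each exploration, every zero of the current system is within $\Lambda\rho$ of the output. This is clear for $\sA_0$. For the other systems of Steps 1 and 3, Corollary \ref{cor:lef}(a) shows that each component has a point at which the last $y$ coordinate vanishes. That point is a zero of the previous system, so Lemma \ref{lem:expl} applies.

In Step 2, let $(x^*,\mu^*)$ be a zero of $\sB_r$. Then $x^*$ is a zero of $\sA_p$, so it is within $\Lambda\rho_0$ of an output point $x$, and $|\nabla_y\Lag(x,\mu^*)|\le K\Lambda\rho_0$. Hence $\mu^*$ is within $4K^2\Lambda\rho_0$ of the soft space, and $(x^*,\mu^*)$ is within $R$ of a seed. In Steps 4 and 5 every zero is again within $R$ of a seed, since the zeros of $\sC$ are zeros of $\sB_{n_0}$.

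\emph{Isolation.} On $\mathcal E$ we have $|\det\nabla_M\sC|\le K^\Lambda$. Apply \eqref{eq:KR} with the integrable bounds on \eqref{eq:dens} used in Proposition \ref{prop:cubes}. The expected number of zeros of $\sC$, counted on $\mathcal E$, at which one of $|x_0|$, $|\mu_p|$, $|\det\nabla_M\sC|$ is below $\vartheta$ is at most $K^{O(\Lambda)}\sqrt\vartheta$. For $C_1$ large this is at most $(2D)^{-2n}/10$.

Suppose there is no such zero. Then the least singular value of $\nabla_M\sC$ is at least $\sigma$ at each zero, and distinct zeros are at distance at least $c\sigma/K$. Each zero with $x_0,\mu_p>0$ is within $\Lambda\rho$ of a point which passes the first test of Step 6. Conversely, a point which passes this test has residual at most $\sigma^4$ and least singular value at least $\sigma/2$. By the Newton--Kantorovich theorem, applied in a tangent chart, it lies within $O(\sigma^3)$ of a zero with $x_0,\mu_p>0$, and Newton's method converges quadratically to that zero.

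Points attached to different zeros lie in different cubes of the last grid. The probability that this grid separates two points attached to the same zero is $O(\delta\Lambda\sigma)\le(2D)^{-2n}/10$. By Lemma \ref{lem:reg}, the points which remain are then in bijection with the real critical points. Since $x_0\ge\vartheta$ at the zeros, $O(\log\Lambda+\log\log(1/\varepsilon))$ Newton steps give the affine coordinates to accuracy $\varepsilon$.

\emph{Cost.} The extended forms have at most $N(D+1)^k$ coefficients, so a local step costs $N\Lambda^{O(k)}$ operations. Locating a cube by bisection and looking it up in a balanced search tree costs $\Lambda^{O(1)}$. There are $\Lambda^{O(1)}$ explorations. The first has $\Lambda^{O(k)}$ seeds, and each later one has at most $\Lambda^{O(k)}$ seeds for each point of the previous output. By Proposition \ref{prop:cubes}, the total cost satisfies
$$\E[\mathrm{cost}\cdot\mathbf 1_{\mathcal E}]\le T:=N\sqrt\delta\,\Lambda^{Ck}\log\log(1/\varepsilon).$$
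We stop the algorithm after $10(2D)^{2n}T$ operations. By Markov's inequality, this adds at most $(2D)^{-2n}/10$ to the probability of failure, which stays below $(2D)^{-2n}$. The complement of $\mathcal E$ now contributes at most $T$ to the expected cost. Finally $k=O(\sqrt n\log(nD))$ and $\Lambda=(nD)^{O(1)}$.
\end{proof}

\section{The expected number of real critical points}\label{sec:count}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Here $\Lambda=(n+2)D$ and $m=n-p$. By orthogonal invariance, we may replace the hyperplane at infinity by the kernel of an independent Kostlan linear form $f_*$. Put $d_*=1$, $a_*=0$ and $g_*=f_*$. Consider the square system
$$f_1=\dots=f_p=0,\qquad\sum_{i\in\{0,\dots,p,*\}}\mu_i\nabla g_i=0\qquad\text{on }S^n\times S^{p+1}.$$
Almost surely it has no zero with $\mu_0=\mu_*=0$, because $\F$ has no singular zero. It has no zero at infinity either, because the forms of highest degree of a generic system have no nonzero critical point \cite[Lemma 2.1]{Sp}. Its zeros are regular, so there are four of them for each real critical point.

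We apply \eqref{eq:KR}. Put $s^2=\mu_0^2+\mu_*^2$ and $\tau^2=d_0\mu_0^2+\mu_*^2$. By \eqref{eq:jets}, the equations read
$$c_1=\dots=c_p=0,\qquad\sum_i\mu_ib_i=0,\qquad\sqrt{d_0}\,\mu_0c_0+\mu_*c_*=0,$$
and their density at zero is $(2\pi)^{-(n+p+1)/2}/\tau$. Let $Z\subset x^\perp$ be the orthogonal complement of $b_1,\dots,b_p$. Let $u=P_Zb_*$, and let $H_Z$ be the restriction to $Z$ of $\sum_i\mu_i\sqrt{a_i}G_i$.

At a zero, the derivative of the system vanishes on $(0,\mu)$. We may therefore use the columns of $\mu_1,\dots,\mu_p,\mu_*$ and divide the determinant by $|\mu_0|$. The component along $x$ of the derivative of $\sum_i\mu_i\nabla g_i$ in a direction $\xi\in Z$ is $\sum_i\mu_ia_i\langle b_i,\xi\rangle=-a_0\mu_*\langle u,\xi\rangle$. Expanding along the rows of the constraints and the columns of their multipliers, we find that the absolute value of the Jacobian determinant is
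$$\frac{\sqrt{d_1\cdots d_p}}{|\mu_0|}\;\mathrm{Gram}(b_1,\dots,b_p)\;|\Delta_1+\Delta_2|,\qquad
\Delta_1=c_*\det H_Z,\quad\Delta_2=a_0\mu_*\,u^T\mathrm{adj}(H_Z)\,u .$$

Condition on the equations. The $n$ columns of the matrix with rows $b_1,\dots,b_p$ are independent, with a covariance matrix of determinant $s^2$. So the expected Gram determinant is $s^2n!/m!$. Given this matrix, $c_*$, $u$ and $H_Z$ are independent and centered. The variance of $c_*$ is $d_0\mu_0^2/\tau^2$, the covariance of $u$ is $(\mu_0^2/s^2)\mathrm{Id}$, and $H_Z$ is $\sqrt{a(\mu)}$ times a GOE matrix of size $m$. Since $s\le\tau\le\sqrt{d_0}\,s$ and $a_0\mu_0^2\le a(\mu)$, Lemma \ref{lem:rmt}(c) gives
$$\frac{s^2}{\tau|\mu_0|}\,\E|\Delta_1|\approx a(\mu)^{m/2}\sqrt{m!},\qquad
\frac{s^2}{\tau|\mu_0|}\,\E|\Delta_2|\le\Lambda^{O(1)}a(\mu)^{m/2}\sqrt{m!}.$$
Replacing $H_Z$ by $-H_Z$ changes the sign of exactly one of $\Delta_1$ and $\Delta_2$, so $\E|\Delta_1+\Delta_2|\ge\E|\Delta_1|$. By \eqref{eq:vol} and Lemma \ref{lem:mom}, the expected number of zeros is
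$$\approx\frac{\sqrt{d_1\cdots d_p}}{\sqrt{n!\,(p+1)!}}\cdot\frac{n!}{\sqrt{m!}}\cdot\sqrt{h_m(a_0,\dots,a_p)\Big/\tbinom{n+1}{m}}\approx\sqrt\delta.\qedhere$$
\end{proof}

\section{Proof of Proposition \ref{prop:key}}\label{sec:key}

We prove each statement at a fixed point, with a margin $\Lambda^{-O(1)}$, and then use a net. The nets have $\Lambda^{O(n+k)}$ points and there are at most $n+3$ systems. So all the failures of Lemma \ref{lem:rmt} which occur below form a negligible event. We use $\mathcal E$ only to bound norms, and we never condition on it. For $\sA_i$ we put $\Psi=\Phi$.

For a polar system and a fixed point $z$, let
$$\Gamma_0=\Gamma|_{Y_0},\qquad Z=\ker\Gamma,\qquad Z_0=\ker\Gamma_0\subset Z .$$
Since $j\ge r$, the map $\Gamma_0$ is almost surely onto $\mu^\perp$, and $Z_0$ has codimension $l+1$ in $Z$. Given $\Gamma$, the restrictions $H_Z$ and $H_{Z_0}$ of the form $H$ are GOE matrices multiplied by $\sqrt{a(\mu)}\ge1$. By Lemma \ref{lem:rmt}, we may assume that both are invertible and balanced, and that $\Gamma_0$ has at most $t$ singular values below $1/\Lambda$.

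\begin{proof}[Proof of (i)]
Let $w=(\xi,\lambda)\in Y_0\oplus\mu^\perp$, and write $\xi=\xi_0+\xi_1$ with $\xi_0\in Z_0$ and $\xi_1\perp Z_0$. On a subspace of codimension at most $3t$ we have
$$|\xi_1|\le\Lambda|\Gamma_0\xi_1|,\qquad|\xi_0|\le\Lambda|H_{Z_0}\xi_0|,\qquad|\lambda|\le\Lambda|\Gamma_0^T\lambda| .$$
Suppose that $w$ lies in this subspace and $|Jw|\le1$. The second component of \eqref{eq:J} gives $|\xi_1|\le\Lambda$. Projecting the first component onto $Z_0$ gives $|\xi_0|\le\Lambda(1+K_0\Lambda)$. The first component itself then gives $|\lambda|\le\Lambda(1+K_0|\xi|)$. Thus all but $3t$ singular values of $J$ are at least $\Lambda^{-O(1)}$.

Adding columns does not decrease singular values. So all but $3t+2\le4t$ singular values of $\nabla_M\Psi(z)$ are at least $\Lambda^{-O(1)}$, where we count one singular value for each row. The same follows for $\nabla_M\Phi(z)$ by interlacing. For $j=r$, the matrix $\mu\mapsto\nabla_y\Lag$ is $\Gamma_0^T$ with one row and one column added, so it satisfies the bound too. For $\sA_i$, the matrix $\nabla_M\Phi(z)$ is standard Gaussian and Lemma \ref{lem:rmt}(b) applies directly.

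On $\mathcal E$, these singular values are $O(K_0)$-Lipschitz in $z$. A net of mesh $\Lambda^{-O(1)}$ extends the bounds to all of $M$, including the bound for $\Psi$. This defines $K$.
\end{proof}

\begin{proof}[Proof of (ii)]
We first treat $\sB_j$.

\emph{Step 1: a compact family of quadratic forms.} Write $\phi=\sum_i\alpha_ig_i+\partial_{v_0}\Lag$ and $v_0=\tau x+\theta v$, where $v\in x^\perp$ is a unit vector. Euler's identity gives
$$\nabla^3g_i(x,\xi,\xi)=(d_i-2)\nabla^2g_i(\xi,\xi),\qquad\nabla^2g_i(x,\xi)=a_i\langle\nabla g_i,\xi\rangle .$$
The last expression vanishes on $\ker\nabla_M\Psi(z)$. On this kernel, $\nabla^2\phi(z)(w,w)$ therefore has the form
$$Q(w)=\sum_{i\in I}\Big(\gamma_i\frac{\nabla^2g_i(\xi,\xi)}{\sqrt{a_i}}+\gamma_i'\frac{\nabla^3g_i(v,\xi,\xi)}{\sqrt{a_i(a_i-1)}}+2\theta\lambda_i\nabla^2g_i(v,\xi)\Big).$$
When $d_i=2$, we omit the middle term and put $\gamma_i'=0$. If $r\le t$, we shall look for the subspace inside $\{\lambda=0\}$, so in that case we replace $\theta$ by $0$.

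We show that, whenever $|\gamma|^2+|\gamma'|^2+\theta^2=1$, the form $Q$ is negative definite on a subspace of $\ker\nabla_M\Psi(z)$ of dimension $t$, contained in $\{\lambda=0\}$ if $r\le t$. On such a subspace $w\mapsto\xi$ is injective, because $Q(0,\lambda)=0$. This implies (ii): nonzero parameters can be rescaled, and for zero parameters any of these subspaces will do. In Steps 2 to 4, the tuple $(z,v,\gamma,\gamma',\theta)$ is fixed.

\emph{Step 2: the correlated part.} Let
$$U=\{\xi\in Z:\ H(\xi,Z_0)=0\}.$$
Then $Z=Z_0\oplus U$, and this sum is orthogonal for $H$. So $\dim U=k+1$, and the signature of $H|_U$ is the difference of the signatures of $H_Z$ and $H_{Z_0}$. It lies in $[-2t,2t]$.

We claim that at most $2t$ eigenvalues of $H|_U$ have absolute value at most $\epsilon=1/(3K_0\Lambda^2)$. Let $\xi\ne0$ lie in the span of the corresponding eigenvectors. The Euclidean orthogonal complement of $U$ in $Z$ is $H_ZZ_0$. Hence
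$$H_Z\xi=\xi_1+H_Z\xi_0,\qquad|\xi_1|\le\epsilon|\xi|,$$
where $\xi_0\in Z_0$ depends linearly on $\xi$. Projecting onto $Z_0$ gives $|H_{Z_0}\xi_0|\le\epsilon|\xi|$. After imposing $t$ linear conditions on $\xi$, we get $|\xi_0|\le\Lambda\epsilon|\xi|$, and so $|H_Z\xi|<|\xi|/\Lambda$. As $H_Z$ is balanced, a subspace with this property has dimension at most $t$. The claim follows.

Consequently $H|_U$ has at least $(k-2t)/2-2t=47t$ eigenvalues above $\epsilon$, and at least $47t$ below $-\epsilon$. Let $\omega\in\R^I$ be the unit vector with entries $\mu_i\sqrt{a_i/a(\mu)}$, and write $\gamma=\kappa\omega+\gamma^\perp$ with $\gamma^\perp\perp\omega$. Whatever the sign of $\kappa$, there is a subspace $U_1\subset U$ of dimension $47t$ on which
\begin{equation}\label{eq:corr}
\kappa H(\xi,\xi)\le-|\kappa|\,\epsilon\,|\xi|^2 .
\end{equation}

\emph{Step 3: lifting to the kernel.} For $\xi\in U$, the vector $P_{Y_0}H\xi$ is orthogonal to $Z_0$. So it equals $-\Gamma_0^T\lambda$ for a unique $\lambda\in\mu^\perp$, and \eqref{eq:J} vanishes at $w=(\xi,\lambda)$. We impose the following linear conditions on $\xi\in U_1$.
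\begin{itemize}
\item Four conditions ensure that $\nabla_M\Psi(z)w=0$, that $\xi\perp v$, and that $(\sqrt{a_i}\lambda_i)_i\perp\omega$.
\item At most $t$ conditions ensure that $|\lambda|\le\Lambda|\Gamma_0^T\lambda|\le\Lambda K_0|\xi|$.
\item If $r\ge300t$, at most $t$ conditions ensure that $|\lambda|\ge|\xi|/(\Lambda K_0)$.
\end{itemize}
To justify the last item, let $Y_1=Y_0\cap Z^\perp$. Its dimension is at least $r-k-2\ge k+1$. The data $\Gamma$ and $H_Z$ determine $U$. Given these data, $P_{Y_1}H|_U$ is $\sqrt{a(\mu)}$ times a standard Gaussian matrix, because $Y_1\perp Z$. By Lemma \ref{lem:rmt}(b), we may assume that $|P_{Y_1}H\xi|\ge|\xi|/\Lambda$ on a subspace of $U$ of codimension at most $t$. It remains to note that $|P_{Y_1}H\xi|\le|\Gamma_0^T\lambda|\le K_0|\lambda|$.

A subspace of dimension $40t$ satisfies all these conditions. It contains a subspace $U_2$ of dimension $20t$ on which $\sum_ia_i\lambda_i^2=\beta|\xi|^2$ for a constant $\beta\ge0$. To see this, let $\beta$ be a median eigenvalue of the first form with respect to the second. Pair the eigenvectors of the upper half of the spectrum with those of the lower half, and choose in each pair a combination with ratio $\beta$. If $r\ge300t$, then $\beta\ge(\Lambda K_0)^{-2}$.

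\emph{Step 4: the independent part.} The space $U_2$ and the map $\xi\mapsto\lambda$ depend only on the $c_i$, the $b_i$ and $H$. Condition on these. By \eqref{eq:jets}, on $U_2$ we have $Q=\kappa H/\sqrt{a(\mu)}+Q'$, where
$$Q'(\xi)=\sum_i\gamma_i^\perp G_i(\xi,\xi)+\sum_i\gamma_i'\,\Theta_i(v,\xi,\xi)+2\theta\sum_i\sqrt{a_i}\,\lambda_i\,G_i(v,\xi).$$
The combinations of the $G_i$ which occur in $Q'$ have coefficient vectors orthogonal to $\omega$, so they are independent of $H$. Thus $Q'$ is a centered Gaussian form. Since $U_2\perp v$, its three terms are uncorrelated, and its covariance at $\xi,\tilde\xi\in U_2$ is
$$2\big(|\gamma^\perp|^2+|\gamma'|^2\big)\langle\xi,\tilde\xi\rangle^2+4\theta^2\langle\xi,\tilde\xi\rangle\sum_ia_i\lambda_i\tilde\lambda_i=2s^2\langle\xi,\tilde\xi\rangle^2,$$
where $s^2=|\gamma^\perp|^2+|\gamma'|^2+2\theta^2\beta$. Hence $Q'$ is $s$ times a GOE form. By \eqref{eq:t}, either $\theta=0$ or $\beta\ge(\Lambda K_0)^{-2}$, so $\kappa^2+s^2\ge\Lambda^{-O(1)}$. By Lemma \ref{lem:rmt}(a), we may assume that $Q'\le-s|\xi|^2/\Lambda$ on a subspace of $U_2$ of dimension $9t$. Combining this with \eqref{eq:corr}, we obtain
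\begin{equation}\label{eq:margin}
Q(w)\le-\Lambda^{-O(1)}|w|^2\quad\text{on a subspace of }\ker\nabla_M\Psi(z)\text{ of dimension }9t .
\end{equation}

For $\sA_i$ with $i\ge1$, the family reduces to $Q=\sum_{s\le i}\gamma_sG_s$ with $|\gamma|=1$. The kernel has dimension at least $k$ and is independent of $Q$, so \eqref{eq:margin} follows directly from Lemma \ref{lem:rmt}(a). For $\sA_0$, statement (ii) is trivial.

\emph{Step 5: all points and all parameters.} Apply \eqref{eq:margin} at every element of an $\eta$-net of the compact set of tuples $(z,v,\gamma,\gamma',\theta)$. Given an arbitrary tuple, choose an element of the net within $\eta$ of it, and let $w$ range over the subspace \eqref{eq:margin} of that element. Let $w_1=P_{T_zM}w$. Then $|w_1-w|=O(\eta)|w|$ and $|\nabla_M\Psi(z)w_1|=O(K\eta)|w|$.

By the proof of (i), at most $4t$ singular values of $\nabla_M\Psi(z)$ lie in $(0,1/K)$. Require $w_1$ to be orthogonal to their right singular vectors. The projection $w_2$ of $w_1$ onto $\ker\nabla_M\Psi(z)$ then satisfies $|w_2-w|=O(K^2\eta)|w|$. If $r\le t$, require also that the $\lambda$ component of $w_2$ vanish. At least $4t$ dimensions remain.

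On $\mathcal E$, the form $Q$ of Step 1, viewed on the ambient space, has norm $\Lambda^{O(1)}$ and is $\Lambda^{O(1)}$-Lipschitz in the tuple. The exponent in \eqref{eq:margin} does not depend on $\eta$. So for $\eta=\Lambda^{-C}$ with $C$ large, the map $w\mapsto w_2$ is injective and $Q(w_2)<0$ for all $w\ne0$. This is the subspace required in Step 1.
\end{proof}

\end{document}
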